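# A short proof of doubly robust posterior contraction, under a condition that cannot be dropped

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Antonelli & Dominici (2018) that the doubly robust estimator, evaluated at posterior draws, contracts at the larger of $n^{-1/2}$ and the product of the treatment and outcome model rates. The theorem is false as printed, and we give a short proof of a corrected version. Under the causal, moment and boundedness assumptions of the original argument, we show that: 1) the stated rate holds if and only if one explicit remainder is of that order; 2) no further condition is needed in the case where only the outcome model is correct; 3) the remainder is controlled by Hoeffding's inequality under a stability, prior mass or sparsity condition, with no sample splitting; 4) all the stated rates hold for arbitrary priors if the outcome model is cross-fitted. A probit example shows that the original claims can fail both when the two models are correct and when only the treatment model is.

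## 1 Introduction

Causal effects in observational data are commonly estimated by combining a model for the treatment with a model for the outcome. The appeal of the doubly robust combination (Bang & Robins, 2005) is that the errors of the two models multiply. Antonelli & Dominici (2018), henceforth AD, state a Bayesian form of this property as their Theorem 1. If the treatment and outcome posteriors contract at rates $\eta_t$ and $\eta_y$, the estimator is said to contract at rate $\max(n^{-1/2},\eta_t\eta_y)$. If only one model is correct, with rate $\eta$, the stated rate is $\max(n^{-1/2},\eta)$.

The difficulty in such results is that the outcome model is fitted to the same treatments that appear in the estimator. The closest earlier work is Farrell (2015), on the frequentist estimator. Its corrected version (Farrell, 2018) adds the assumption that the remainder $R$ in Equation 3 below is negligible. Chernozhukov *et al.* (2016) and Newey & Robins (2018) describe the bias caused by reusing observations and remove it by cross-fitting. Among Bayesian methods, Yiu *et al.* (2023) impose empirical process conditions, while Sert *et al.* (2025) and Wu *et al.* (2026) split the sample. AD bound $R$ by replacing each outcome model error with an upper bound. That step is invalid, because the errors multiply weights of both signs.

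In this paper we show that the step cannot be repaired without a further hypothesis, so **we do not prove the theorem as printed: we refute it and prove a corrected statement**. The proof uses one identity with three terms, which are bounded by the inequalities of Chebyshev, Cauchy–Schwarz and Hoeffding. It treats correct and misspecified models together, and it quotes no empirical process or posterior contraction theorem.

The ingredients are known. The identity regroups the usual doubly robust expansion. Conditioning on covariates and treatments to handle estimated weights is used by Farrell (2015) and Athey *et al.* (2018), and our Theorem 1(a) is a posterior counterpart of Farrell's argument. Bounding a posterior probability by a prior probability through the marginal likelihood is standard (Barron *et al.*, 1999; Ghosal *et al.*, 2000), and a similar device gives generalization bounds for a single posterior draw (Rivasplata *et al.*, 2020; Maurer, 2025). The covering argument is textbook material (Vershynin, 2018). Our contribution is to apply these devices to $R$, and to show that the resulting prior mass bound can be attained.

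## 2 The doubly robust estimator

The data $\boldsymbol D=(\boldsymbol X,\boldsymbol T,\boldsymbol Y)$ consist of $n$ independent and identically distributed triples $(X_i,T_i,Y_i)$ of covariates, binary treatment and outcome. Their law, including the covariate dimension, may change with $n$. Fix a treatment level $t$, let $Y(t)$ be the potential outcome, and put

$$A_i=1(T_i=t),\qquad p_i^*=P(T_i=t\mid X_i),\qquad m_i^*=E(Y_i(t)\mid X_i).$$

The target is $\mu^*=E(Y(t))$. Results for the average treatment effect follow by subtracting those for the two arms.

A posterior draw from the treatment and outcome models gives vectors of fitted values $\boldsymbol p$ and $\boldsymbol m$, and hence a draw of

$$\mu=\frac1n\sum_{i=1}^n\left\{m_i+\frac{A_i(Y_i-m_i)}{p_i}\right\}.\tag{1}$$

As in AD, the two models are fitted separately. Both use the full sample unless we say otherwise.

## 3 Posterior contraction rate

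### 3.1 Notation and assumptions

Let $P$ be the joint law of the data and one posterior draw. We write "whp" for "with $P$-probability tending to one". Set $\langle \boldsymbol u,\boldsymbol v\rangle=n^{-1}\sum_i u_iv_i$ and $\|\boldsymbol v\|^2=\langle \boldsymbol v,\boldsymbol v\rangle$.

We say that $\mu$ contracts at rate $\epsilon_n$ if, for every $M_n\to\infty$,

$$P(|\mu-\mu^*|>M_n\epsilon_n\mid \boldsymbol D)\to0\quad\text{in probability}.\tag{2}$$

Since probabilities are bounded, this is equivalent to $\mu-\mu^*=O_P(\epsilon_n)$.

AD write a constant $M$ in place of $M_n$. At rate $n^{-1/2}$ the central limit theorem rules this out, even when $\boldsymbol p=\boldsymbol p^*$ and $\boldsymbol m=\boldsymbol m^*$. At slower rates Theorem 1(b) does give a constant.

**Assumption 1.** $Y_i=Y_i(T_i)$, and $Y_i(t)$ is independent of $T_i$ given $X_i$. For constants $\delta>0$ and $K<\infty$, we have $p_i^*\ge\delta$ and $\operatorname{Var}(Y(t))\le K$.

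**Assumption 2.** The draw $\boldsymbol p$ is independent of $\boldsymbol Y$ given $(\boldsymbol X,\boldsymbol T)$, and $\min_i p_i\ge\delta$ whp.

**Assumption 3.** For bounded deterministic sequences $\eta_t$ and $\eta_y$, we have $\|\boldsymbol p-\boldsymbol p^*\|\le\eta_t$ and $\|\boldsymbol m-\boldsymbol m^*\|\le\eta_y$ whp.

The independence in Assumption 2 says that the treatment model is fitted without the outcomes, as it is in AD. The variance and boundedness requirements are used in their appendix. The norm is the one specified in a later revision of their paper, and a bound in this norm is weaker than a bound on every coordinate.

Constants are absorbed into $\eta_t$ and $\eta_y$, which need not tend to zero. *A misspecified model is a model with a constant rate.* All the rates stated by AD are then, up to constants, the single rate

$$\epsilon_n=\max(n^{-1/2},\eta_t\eta_y).$$

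Whether this rate holds depends on

$$R=\langle \boldsymbol W,\boldsymbol m-\boldsymbol m^*\rangle,\qquad W_i=1-A_i/p_i^*.\tag{3}$$

Any one of the following conditions controls $R$. In each, $\kappa=\kappa_n\in[0,1]$ is deterministic.

**(C1) Stability.** There is a vector $\bar{\boldsymbol m}$, independent of $\boldsymbol T$ given $\boldsymbol X$, such that $\|\boldsymbol m-\bar{\boldsymbol m}\|\le\kappa\eta_y$ whp.

**(C2) Prior mass.** We have $\boldsymbol m=\boldsymbol m(\theta,\boldsymbol X)$, where $\theta$ is drawn from the posterior $L(\theta)\Pi(d\theta)/Z$, and $Z=\int L\,d\Pi\ge e^{-n\kappa^2}$ whp. Here $\Pi$ is a proper prior that depends on the data at most through $\boldsymbol X$. The function $L(\theta)$ is the ratio of the modeled to the true density of the outcomes given $(\boldsymbol X,\boldsymbol T)$, using either all units or those in arm $t$.

**(C3) Sparsity.** There are $q$ vectors determined by $\boldsymbol X$ such that, whp, $\boldsymbol m$ is a linear combination of at most $s$ of them, where $(s+1)\log(5q)\le n\kappa^2$.

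Condition (C1) always holds with $\kappa=1$ and $\bar{\boldsymbol m}=\boldsymbol m^*$. For a misspecified outcome model, $\bar{\boldsymbol m}$ can be the values of whichever fixed function the posterior approaches.

Condition (C2) is the usual first step in deriving the rate $\eta_y$ itself. Let $\ell_\theta$ be one unit's contribution to $-\log L(\theta)$, and suppose $\eta_y\to0$ and $n\eta_y^2\to\infty$. If a nonrandom prior gives mass at least $e^{-cn\eta_y^2}$ to $\{\theta:E\ell_\theta\le\eta_y^2,\ E\ell_\theta^2\le\eta_y^2\}$, then $Z\ge e^{-(c+2)n\eta_y^2}$ whp (Ghosal *et al.*, 2000, Lemma 8.1). Thus $\kappa=O(\eta_y)$.

Condition (C3) describes a linear or spline outcome model with identity link whose posterior selects few terms, as studied by Castillo *et al.* (2015). It does not require the model to be correct.

### 3.2 Main result

**Theorem 1.** *Let Assumptions 1–3 hold.*

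*(a) The draw $\mu$ contracts at rate $\epsilon_n=\max(n^{-1/2},\eta_t\eta_y)$ if and only if $R=O_P(\epsilon_n)$.*

*(b) Under any one of (C1)–(C3), it contracts at rate*

$$\epsilon_n'=\max(n^{-1/2},\ \eta_t\eta_y,\ \kappa\eta_y).$$

*If also $\sqrt n\,\epsilon_n'\to\infty$, then $M_n$ in Equation 2 may be replaced by $4/\delta^2$.*

The proof is in Appendix A. The claims of AD are recovered as follows.

**Corollary 1.** *Let Assumptions 1–3 hold.*

1. *If only the outcome model is correct, the rate $\max(n^{-1/2},\eta_y)$ holds with no further condition.*
2. *If both models are correct, the rate $\max(n^{-1/2},\eta_t\eta_y)$ holds provided that (C2) or (C3) holds with $\kappa=O(\eta_y)$, and that $\eta_y=O(\max(\eta_t,n^{-1/4}))$.*
3. *If only the treatment model is correct, the rate $\max(n^{-1/2},\eta_t)$ holds provided that (C1) or (C3) holds with $\kappa=O(\max(n^{-1/2},\eta_t))$.*
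4. *Suppose the sample is divided into two fixed halves, and $\boldsymbol m$ on each half is drawn from a posterior fitted to the other half. Then all three rates hold with no further condition. The treatment model may still use the full sample.*

Part 2 covers the two applications that motivate AD. Nonparametric posteriors that both contract at rate $n^{-1/4}$ give rate $n^{-1/2}$, provided the outcome prior satisfies the usual prior mass condition. So do sparse models that both contract at rate $\sqrt{s\log q/n}$, provided the outcome draw uses $O(s)$ of the $q$ vectors in (C3) and $s\log q=O(\sqrt n)$.

## 4 Illustration of how the unrestricted theorem fails

Let $X$ take each of the values $1,\dots,k$ with probability $\rho/k$, and the value $0$ otherwise. Let $T\sim\text{Bernoulli}(1/2)$ and $Y(0)=Y(1)\sim\text{Bernoulli}(3/4)$, with $X$, $T$ and $Y(1)$ independent. Take $t=1$.

The treatment model is a constant propensity score with a uniform prior on $[1/4,3/4]$. The outcome model is fitted to the treated units, as in Section 2.5 of AD. It is $Y\sim\text{Bernoulli}(\beta_X)$, with $\beta_0=3/4$ and independent uniform priors on $\beta_1,\dots,\beta_k$. On the cells $1,\dots,k$ this is a probit regression on indicators with standard normal coefficients. Both models contain the truth.

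**Proposition 1.** *In each design below, Assumptions 1–3 hold with $\eta_t=n^{-1/2}\log n$ and the stated $\eta_y$.*

*(a) Let $k=\lceil n^{9/10}\rceil$ and $\rho=1$. Then $\max_i|m_i-m_i^*|\le\eta_y=2n^{-1/25}$ whp, but $|\mu-\mu^*|\ge n^{-1/5}/400$ whp.*

*(b) Let $k=\lceil n^{9/10}\rceil$ and $\rho=k/n$. Then one may take $\eta_y=\sqrt{2\rho}$, and (C2) holds with $\kappa=\sqrt\rho$, but $|\mu-\mu^*|\ge\rho/400$ whp.*

*(c) Let $k=n$, $\rho=1$ and $\eta_y=1$. Then $|\mu-\mu^*|\ge1/400$ whp.*

The proof is in Appendix B. In designs (a) and (b), the rate stated by AD is $n^{-1/2}$. Design (a) shows that it can fail even when both posteriors contract uniformly over the units. Design (b) shows that the term $\kappa\eta_y$ in Theorem 1 can be attained.

In design (c), a correct treatment model does not even give consistency. The outcome model there can also be made literally misspecified. Let the success probability of $Y$ be a second covariate, uniform on $[1/2,1]$ and independent of $(X,T)$, which the models omit. This changes neither $\mu^*$ nor the law of $\mu$.

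## 5 Discussion

Contraction rates bound the size of the outcome model error. They do not say how closely that error aligns with the treatment residuals, and by Theorem 1(a) this alignment is the only obstacle to the product rate. Under the usual prior mass condition its cost is at most of order $\eta_y^2$. This matters only when the outcome rate is slower than both the treatment rate and $n^{-1/4}$. In that regime, cross-fitting the outcome model restores the product rate at the price of one more outcome model fit.

Conditions (C1)–(C3) are sufficient, and we do not claim that they are necessary. Like AD, we take the rates of the two models as given and do not derive them for particular hierarchical priors.

## Appendix A: Proof of the contraction rates

**Proof of Theorem 1(a).** Replace each $p_i$ by $\max(p_i,\delta)$. This preserves the assumptions and leaves $\mu$ unchanged whp. Put $\boldsymbol h=\boldsymbol m-\boldsymbol m^*$ and $e_i=A_i(Y_i-m_i^*)$. Substituting into Equation 1 gives

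$$\mu-\mu^*=\underbrace{\frac1n\sum_{i=1}^n\Big(m_i^*-\mu^*+\frac{e_i}{p_i}\Big)}_{S}+\underbrace{\frac1n\sum_{i=1}^n\frac{A_i(p_i-p_i^*)h_i}{p_ip_i^*}}_{Q}+R.\tag{4}$$

Given $(\boldsymbol X,\boldsymbol T,\boldsymbol p)$, the $e_i$ are independent with mean zero, by Assumptions 1 and 2. The $2n$ variables $m_i^*-\mu^*$ and $e_i/p_i$ are therefore centered and uncorrelated, and

$$nE(S^2)\le\operatorname{Var}(m_1^*)+\delta^{-2}E\{(Y_1(t)-m_1^*)^2\}\le K/\delta^2.$$

So $S=O_P(n^{-1/2})$ by Chebyshev's inequality. By Cauchy–Schwarz, $|Q|\le\eta_t\eta_y/\delta^2$ whp. Hence $\mu-\mu^*=R+O_P(\epsilon_n)$. ∎

**Proof of Theorem 1(b).** Given $\boldsymbol X$, the $W_i$ are independent and centered, and each lies in an interval of length at most $1/\delta$. In particular $\|\boldsymbol W\|\le1/\delta$. For a fixed vector $\boldsymbol v$ and $x>0$, Hoeffding's (1963) inequality gives

$$P\{F_x(\boldsymbol v)\mid\boldsymbol X\}\le2e^{-2nx^2},\qquad\text{where } F_x(\boldsymbol v)=\big\{|\langle \boldsymbol W,\boldsymbol v\rangle|>x\|\boldsymbol v\|/\delta\big\}.\tag{5}$$

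Take any positive $u_n\to\infty$ and set $x=\kappa+u_n/\sqrt n$. The bound in Equation 5 is then at most $2e^{-n\kappa^2-u_n^2}$, so it tends to zero even after multiplication by $e^{n\kappa^2}$. We show that each condition implies

$$|R|\le2x\eta_y/\delta\quad\text{whp}.\tag{6}$$

*Under (C1).* Write $R=\langle \boldsymbol W,\boldsymbol m-\bar{\boldsymbol m}\rangle+\langle \boldsymbol W,\bar{\boldsymbol m}-\boldsymbol m^*\rangle$. Whp the first term is at most $\kappa\eta_y/\delta$ in absolute value, and $\|\bar{\boldsymbol m}-\boldsymbol m^*\|\le2\eta_y$. Apply Equation 5 given $(\boldsymbol X,\bar{\boldsymbol m})$, with $u_n/\sqrt n$ in place of $x$. This bounds the second term by $2\eta_yu_n/(\delta\sqrt n)$ whp.

*Under (C2).* Let $\boldsymbol h_\theta=\boldsymbol m(\theta,\boldsymbol X)-\boldsymbol m^*$. For fixed $\theta$, the event $F_x(\boldsymbol h_\theta)$ depends only on $(\boldsymbol X,\boldsymbol T)$. Also $E\{L(\theta)\mid\boldsymbol X,\boldsymbol T\}\le1$, since $L(\theta)$ is a density ratio. By Tonelli's theorem,

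$$\begin{aligned}P\{F_x(\boldsymbol h),\ Z\ge e^{-n\kappa^2}\}&\le e^{n\kappa^2}E\int1_{F_x(\boldsymbol h_\theta)}L(\theta)\,\Pi(d\theta)\\&\le e^{n\kappa^2}E\int P\{F_x(\boldsymbol h_\theta)\mid\boldsymbol X\}\,\Pi(d\theta)\le2e^{-u_n^2}.\end{aligned}$$

Thus $|R|\le x\|\boldsymbol h\|/\delta$ whp.

*Under (C3).* Whp, $\boldsymbol h$ lies in one of at most $q^s$ subspaces determined by $\boldsymbol X$, each spanned by $\boldsymbol m^*$ and $s$ of the given vectors. In the unit sphere of each, choose a maximal $1/2$-separated set. It is a $1/2$-net, and comparing volumes shows that it has at most $5^{s+1}$ points. The supremum $a$ of $|\langle \boldsymbol W,\cdot\rangle|$ on the sphere is at most its maximum on the net plus $a/2$, hence at most twice that maximum. The nets together have at most $(5q)^{s+1}\le e^{n\kappa^2}$ points. A union bound in Equation 5 therefore gives $|R|\le2x\|\boldsymbol h\|/\delta$ whp.

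This proves Equation 6. Since $|S|\le u_n/\sqrt n$ whp, Equation 4 yields

$$|\mu-\mu^*|\le\frac{3\epsilon_n'}{\delta^2}+\Big(1+\frac{2\eta_y}{\delta}\Big)\frac{u_n}{\sqrt n}\quad\text{whp}.$$

Take $u_n=M_n^{1/2}$ for the first assertion and $u_n=(\sqrt n\,\epsilon_n')^{1/2}$ for the second. ∎

**Proof of Corollary 1.** In parts 1–3 we have $\kappa\eta_y=O(\epsilon_n)$, so Theorem 1(b) applies. For part 1, take $\eta_t=1$ and use (C1) with $\bar{\boldsymbol m}=\boldsymbol m^*$ and $\kappa=1$.

For part 4, the two halves are independent, so each satisfies Assumptions 1–3 with the rates multiplied by a constant. Each also satisfies (C1) with $\bar{\boldsymbol m}=\boldsymbol m$ and $\kappa=0$. Apply Theorem 1(b) to each half and average. ∎

## Appendix B: Details of the counterexample

**Proof of Proposition 1.** In all three designs $k\to\infty$ and $k\le n\rho$. In cell $j\ge1$, let $n_j$ be the number of units, $N_j$ the number of treated units, and $G_j$ the number of successes among the treated. The $\beta_j$ have independent $\text{Beta}(G_j+1,N_j-G_j+1)$ posteriors. By Chebyshev's inequality, $\sum_jn_j\le2n\rho$ and $\sum_jN_j\le n\rho$ whp.

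*The treatment model.* Assumptions 1 and 2 hold with $\delta=1/4$. The posterior of the propensity score is a Beta law with mean $1/2+O_P(n^{-1/2})$ and variance at most $1/n$, conditioned on $[1/4,3/4]$. Chebyshev's inequality shows that $\eta_t=n^{-1/2}\log n$ is a valid rate.

*The outcome model in (a).* The posterior of $\beta_j$ is the law of the $(G_j+1)$th smallest of $N_j+1$ independent uniform variables. Its tails are therefore binomial tails. Applying Hoeffding's inequality to these and to $G_j$ gives

$$P(|\beta_j-3/4|>2z\mid\boldsymbol X,\boldsymbol T)\le4e^{-2N_jz^2}.$$

By the Chernoff bound, $\min_jN_j\ge n/(4k)$ with probability at least $1-ke^{-n/(16k)}\to1$. Taking $z=n^{-1/25}$ and a union bound over cells gives the stated uniform rate.

*The outcome model in (b) and (c).* We have $|h_i|\le1$, which settles (c). Also $h_i=0$ in cell $0$, so $\|\boldsymbol h\|^2\le2\rho$ whp. Since $\int_0^1\log b\,db=-1$ and the true outcome probabilities are at most one, Jensen's inequality gives

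$$\log Z\ge\int\log L\,d\Pi\ge-\sum_jN_j\ge-n\rho\quad\text{whp}.$$

This is (C2) with $\kappa=\sqrt\rho$.

*The remainder.* Here $W_i=1-2T_i$, so

$$nR=\sum_{j=1}^kU_j,\qquad U_j=(n_j-2N_j)(\beta_j-3/4).$$

Given $\boldsymbol X$, the $U_j$ are independent, and $N_j\sim\text{Binomial}(n_j,1/2)$. Thus $E\{(n_j-2N_j)^2\mid\boldsymbol X\}=n_j$, which gives $\operatorname{Var}(R\mid\boldsymbol X)\le1/n$.

Next, $E(\beta_j-3/4\mid\boldsymbol X,\boldsymbol T)=-1/\{2(N_j+2)\}$. Averaging over the symmetry $N_j\leftrightarrow n_j-N_j$, we obtain for $n_j\ge1$

$$E(U_j\mid\boldsymbol X)=-\frac14E\left\{\frac{(n_j-2N_j)^2}{(N_j+2)(n_j-N_j+2)}\,\middle|\,\boldsymbol X\right\}\le-\frac{n_j}{(n_j+4)^2}\le-\frac1{25n_j}.$$

Empty cells contribute zero.

Let $J$ be the number of occupied cells among $1,\dots,k$. Each is occupied with probability at least $1-e^{-1}$, and the occupation indicators are negatively correlated. Chebyshev's inequality gives $J\ge k/2$ whp. By Cauchy–Schwarz,

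$$\sum_{j:\,n_j\ge1}\frac1{n_j}\ge\frac{J^2}{\sum_jn_j}\ge\frac{k^2}{8n\rho}\quad\text{whp}.$$

With $b_n=k^2/(n^2\rho)$, it follows that $E(R\mid\boldsymbol X)\le-b_n/200$ whp. Combining this with the variance bound and Equation 4,

$$\mu-\mu^*\le-b_n/200+O_P(n^{-1/2}\log n).$$

In the three designs, $b_n\ge n^{-1/5}$, $b_n=\rho\ge n^{-1/10}$ and $b_n=1$, respectively. In each, $b_n$ dominates $n^{-1/2}\log n$, so $\mu-\mu^*\le-b_n/400$ whp. ∎
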